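# A short proof of the asymptotic normality of conditional tail index estimators under random censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndao, Diop and Dupuy estimate the conditional tail index of a heavy-tailed, right-censored response by dividing a moving-window estimator by the uncensored fraction of the $k$ largest observations. Their main theorem says that, under conditions on the censoring probability in the tail, asymptotic normality passes from the numerator to the ratio. We derive this from one finite-sample inequality, which follows from three variance bounds. No empirical or quantile process is used. If all observations in the window follow the law at the target covariate value, we add no hypothesis. For general windows, the statement in their preprint needs a repair. We give a counterexample and prove that, under a continuity condition, the stated limit holds if and only if an explicit smoothing bias tends to zero.

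**Keywords:** Conditional tail index, right censoring, moving window, binomial coupling, asymptotic normality.

## 1. Introduction

Let $Y$ be a heavy-tailed lifetime or loss whose distribution depends on a controlled covariate. At the covariate value $x$, the frequency of very large outcomes is governed by the conditional tail index $\gamma_1(x)$. When $Y$ is right-censored by another heavy-tailed variable, the usual estimators target the smaller index of the observed minimum. Einmahl, Fils-Villetard and Guillou [4] correct them by dividing by the fraction $\hat p$ of uncensored values among the $k$ largest observations. Ndao, Diop and Dupuy [7] apply this correction within the moving window of Gardes and Girard [6]. Their main result, Theorem 4.1, gives the normal limit of the corrected estimator, assuming that the uncorrected one has a normal limit. Related problems are studied in [8] for random covariates and in [2] for censored heteroscedastic extremes.

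The work in that theorem is to show that $\hat p$ is asymptotically normal and asymptotically independent of the numerator. For this, [7] refers to [4], where the censoring indicators are coupled with independent Bernoulli variables and the coupling error is analysed rank by rank. That analysis locates the $k$ upper order statistics through the weak convergence of the uniform tail quantile process, and twice applies a limit theorem for triangular arrays. Brahimi, Meraghni and Necir [3] give another proof for the Hill estimator, based on weighted approximations by Brownian bridges. Both arguments assume identically distributed observations, which a moving window generally does not supply.

We keep the coupling of [4] and dispense with the analysis of order statistics. The set of the $k$ largest observations and the set of exceedances of a fixed level are nested. If the level has $k$ expected exceedances, the two sets differ on average by at most $\sqrt k$ elements. Coupling errors are rare, so exchanging the sets costs $o_P(\sqrt k)$, and what remains is a sum of independent variables. The only limit theorems needed are those of de Moivre–Laplace and Slutsky, and the observations may have different laws.

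The ingredients have precedents. The centring of $\hat p$ at a deterministic level appears in [3], and averaged survival functions are used for heterogeneous extremes in [5]. Comparing a random threshold with a deterministic one by counting is standard for nearest neighbours; see for example [1]. Our contribution is to combine them into the inequality of Lemma A.1.

The proof also exposes a missing hypothesis. The conditions of [7] do not relate the law at $x$ to the laws at nearby design points, and **as printed, the theorem is false**. (All references to [7] are to its HAL version.) We prove it without further assumptions when the law is constant over the window. For other windows, under a continuity condition, we determine exactly when its conclusion holds.

Sections 2 and 3 describe the model and the estimators. Section 4 states the results, Section 5 gives the counterexample, and Section 6 discusses the scope of the argument. The proofs are in the appendix.

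## 2. Model and notations

The design points $x_1,\dots,x_n$ are deterministic, may depend on $n$, and lie in a compact set $\mathcal X\subset\mathbb R^d$. At the covariate value $t$, the response $Y$ and the censoring variable $C$ are independent and non-negative, with distribution functions $F(\cdot|t)$ and $G(\cdot|t)$. Their survival functions are regularly varying with indices $-1/\gamma_1(t)$ and $-1/\gamma_2(t)$, where $\gamma_1(t),\gamma_2(t)>0$. Independently at each design point, one observes
$$Z=\min(Y,C),\qquad \delta=1_{\{Y\le C\}}.$$
Write $H(\cdot|t)$ for the distribution function of $Z$, $H^{\leftarrow}(\cdot|t)$ for its quantile function, and $P_t$ for the law of $(Z,\delta)$.

Fix $x\in\mathcal X$ and put
$$\gamma_1=\gamma_1(x),\qquad p=\frac{\gamma_2(x)}{\gamma_1(x)+\gamma_2(x)}\in(0,1),\qquad \gamma=p\gamma_1 .$$
Thus $\gamma$ is the tail index of $H(\cdot|x)$. Following [4], define
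$$\pi(z|t)=P_t(\delta=1\mid Z=z),\qquad g(s)=\pi\big(H^{\leftarrow}(1-s|x)\,\big|\,x\big),\quad 0<s<1.$$
The function $\pi(\cdot|x)$ is written $p_x(\cdot)$ in [7]. We fix Borel versions with values in $[0,1]$. The complement of the range of $H^{\leftarrow}(\cdot|x)$ is a null set for $H(\cdot|x)$ and does not affect $g$, so we set $\pi(z|x)=p$ there. The quantile transformation gives
$$P_x(Z>z,\ \delta=1)=\int_0^{1-H(z|x)}g(s)\,ds. \tag{2.1}$$

## 3. The estimators

The window consists of the design points within distance $h_n$ of $x$, where $h_n\to0$. Denote them by $t_1,\dots,t_m$ and relabel the corresponding observations as $(Z_j,\delta_j)$, $1\le j\le m$. We call the window *homogeneous* if $P_{t_j}=P_x$ for all $j$, and we then take $\pi(\cdot|t_j)=\pi(\cdot|x)$.

Let $J$ be the set of indices of the $k$ largest $Z_j$. Ties have probability zero under condition C1 below. The integers $m$ and $k$ are deterministic and depend on $n$.

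Let $\hat\gamma$ be any estimator of $\gamma$ that is a function of $\mathbf Z=(Z_1,\dots,Z_m)$. This covers the Hill, moment and UH estimators of [7]. In terms of the order statistics $Z_{(1)}\le\dots\le Z_{(m)}$, the first of these is
$$\hat\gamma^{(H)}=\frac1k\sum_{i=1}^k\log\frac{Z_{(m-i+1)}}{Z_{(m-k)}}.$$
The corrected estimator of $\gamma_1$ is
$$\hat\gamma^{(c)}=\frac{\hat\gamma}{\hat p},\qquad \hat p=\frac1k\sum_{j\in J}\delta_j,$$
with an arbitrary value when $\hat p=0$.

## 4. Asymptotic results

Throughout, $k\to\infty$ and $k/m\to0$ as $n\to\infty$. We use three conditions of [7] and keep their labels.

**C1** $F(\cdot|t)$ and $G(\cdot|t)$ are absolutely continuous for each $t\in\mathcal X$.

**C4** $\displaystyle \frac1{\sqrt k}\sum_{i=1}^k\big(g(i/m)-p\big)\to\epsilon\in\mathbb R$.

**C5** For each $c>0$, $\sqrt k\,\omega_n(c)\to0$, where
$$\omega_n(c)=\sup\big\{|g(s)-g(s')|:\ 0<s\le k/m,\ 0<s'<1,\ |s-s'|\le c\sqrt k/m\big\}.$$

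The theorem of [7] also assumes that
$$\sqrt k(\hat\gamma-\gamma)\xrightarrow{\mathcal D}\mathcal N(a,\sigma^2). \tag{4.1}$$
There, $a$ is written $m(x)\lambda(x)$, with $\lambda(x)$ defined by two second-order conditions C2 and C3. We allow any real $a$ and do not need those two conditions.

Next we measure the effect of the window. By C1, the function $S(z)=\sum_{j=1}^mP(Z_j>z)$ is continuous. For $n$ so large that $2k<m$, choose $v_n<u_n$ with
$$S(u_n)=k,\qquad S(v_n)=2k,$$
and set
$$p_n=\frac1k\sum_{j=1}^mP(Z_j>u_n,\ \delta_j=1),\qquad p_n^\circ=\frac mk\int_0^{k/m}g(s)\,ds,\qquad \kappa_n=\sqrt k\,(p_n-p_n^\circ).$$
The number $p_n$ is the uncensored share of the upper $k/m$ fraction of the law averaged over the window. By (2.1), $p_n^\circ$ is the same share for $P_x$. So $\kappa_n$ is a deterministic smoothing bias. For windows that are not homogeneous, we use the following continuity condition.

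**C0** $v_n\to\infty$ and $\displaystyle\max_{j\le m}\ \sup_{z>v_n}|\pi(z|t_j)-\pi(z|x)|\to0$.

No rate is required. For instance, C0 holds if $H(z|t)\to H(z|x)$ as $t\to x$ for each $z$, and $\pi(z|t)-\pi(z|x)\to0$ as $(t,z)\to(x,\infty)$. Indeed, $S(z)/m$ then has a positive limit for each $z$, which forces $v_n\to\infty$.

**Theorem 4.1.** *Assume C1, C4, C5 and (4.1).*

*(i) If the window is homogeneous for all large $n$, then*
$$\sqrt k\,\big(\hat\gamma^{(c)}-\gamma_1\big)\xrightarrow{\mathcal D}\mathcal N\left(\frac{a-\gamma_1\epsilon}{p},\ \frac{\sigma^2+\gamma_1^2p(1-p)}{p^2}\right). \tag{4.2}$$

*(ii) For any windows satisfying C0, (4.2) holds if and only if $\kappa_n\to0$. If C0 holds and $\kappa_n\to\kappa\in\mathbb R$, then (4.2) holds with $\epsilon+\kappa$ in place of $\epsilon$.*

The limit (4.2) is the conclusion of [7, Theorem 4.1]. Part (i) also contains the heavy-tailed case of [4, Theorem 1], given the limit (4.1) for uncensored data. The variance in (4.2) equals $\gamma_1^3/\gamma$ when $\sigma^2=\gamma^2$, the value for the Hill estimator. It equals $\gamma_1^2(1+\gamma_1\gamma)/\gamma^2$ when $\sigma^2=1+\gamma^2$, the value given in [7] for the moment and UH estimators.

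The requirement $\kappa_n\to0$ can be checked at a single level. Let
$$r_n=\max_{j\le m}\ \max_{e\in\{0,1\}}\big|P_{t_j}(Z>u_n,\delta=e)-P_x(Z>u_n,\delta=e)\big|.$$

**Corollary 4.2.** *Assume C0, C1, C4, C5 and (4.1). If $r_n=o(\sqrt k/m)$, then (4.2) holds.*

For Pareto tails $z^{-1/\gamma_1(t)}$ and $z^{-1/\gamma_2(t)}$ with Lipschitz index functions, the check is more direct. There $\pi(z|t)=\gamma_2(t)/(\gamma_1(t)+\gamma_2(t))$, so C0 holds and $\kappa_n=O(\sqrt k\,h_n)$.

## 5. A counterexample to the unrestricted statement

Take $\mathcal X=[-1,1]$, $x_i=-1+2i/n$ and $x=0$. With $\theta(t)=(1+t^2)/3$, let
$$1-F(z|t)=(1+z)^{-\theta(t)},\qquad 1-G(z|t)=(1+z)^{\theta(t)-1},\qquad z\ge0.$$
Then $1-H(z|t)=1/(1+z)$ and $\pi(z|t)=\theta(t)$, so $\gamma=1$ and $p=1/3$. Choose $h_n=n^{-1/10}$ and $k=\lfloor n^{1/2}\rfloor$. Then $m\sim n^{9/10}$.

All the hypotheses of [7, Theorem 4.1] hold:

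- C1 is clear. Since $g$ is constant and equal to $p$, C4 and C5 hold with $\epsilon=0$.
- For $U(y)=H^{\leftarrow}(1-1/y|t)=y-1$, we have $U(yw)/U(y)-w=(w-1)/(y-1)$. This is condition C2 of [7] with $\rho=-1$ and $b(y)=1/(y-1)$.
- We have $\sqrt k\,b(m/k)\sim k^{3/2}/m\to0$. This is condition C3 with $\lambda=0$.
- The $1+Z_j$ are independent standard Pareto variables. By Rényi's representation, their Hill statistic is distributed as the mean of $k$ independent standard exponentials. It differs from $\hat\gamma^{(H)}$ by at most $1/Z_{(m-k)}=O_P(k/m)=o_P(k^{-1/2})$. Hence (4.1) holds with $a=0$ and $\sigma^2=1$.

The same checks apply at every other point of $\mathcal X$. Condition C0 holds as well. However, $P(Z_j>u_n)=k/m$ for each $j$, so at $x=0$,
$$\kappa_n=\frac{\sqrt k}{3m}\sum_{j=1}^m t_j^2\sim\frac{\sqrt k\,h_n^2}{9}\sim\frac{n^{1/20}}9\to\infty .$$
By Theorem 4.1(ii), the limit (4.2) fails.

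In this example the law of $Z$ does not depend on the covariate. Requiring $H(\cdot|t)$ alone to be smooth in $t$ therefore cannot repair the statement.

## 6. Discussion and perspectives

Conditions C4 and C5 enter the proof only through the two deterministic limits in (A.2), and may be replaced by them. The first limit is the bias condition of [3], where it is also derived from the conditions of [4]. The second is $\pi(z|x)\to p$. As noted in [3], this is not evident from regular variation alone; we obtain it from C4 and C5.

For general windows, C0 is an added assumption, and we do not claim that it is necessary. Given C0, the condition $\kappa_n\to0$ cannot be weakened. The extreme quantile result [7, Theorem 4.3] is a separate statement, which involves a Kaplan–Meier estimator and further hypotheses. It is not treated here.

## Appendix: proofs

**Lemma A.1.** *Assume C1 and $2k<m$, and put $\eta_n=\max_{j\le m}\sup_{z>v_n}|\pi(z|t_j)-p|$. The window sample can be realised together with a binomial$(k,p)$ variable $B$, independent of $\mathbf Z$, so that*
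$$E\,\big|k\hat p-B-k(p_n-p)\big|\le2\sqrt{k\eta_n}+2. \tag{A.1}$$

**Proof.** Let $\pi_j=\pi(Z_j|t_j)$, and let $V_1,\dots,V_m$ be independent uniform variables on $(0,1)$, independent of $\mathbf Z$. As in [4], set
$$\delta_j=1_{\{V_j\le\pi_j\}},\qquad B=\sum_{j\in J}1_{\{V_j\le p\}},\qquad \xi_j=\delta_j-1_{\{V_j\le p\}}.$$
The pairs $(Z_j,\delta_j)$ have the required joint law. Given $\mathbf Z$, the set $J$ is fixed and $B$ is binomial$(k,p)$, so $B$ is independent of $\mathbf Z$. Moreover,
$$k\hat p-B=\sum_{j\in J}\xi_j,\qquad E(\xi_j\mid\mathbf Z)=\pi_j-p,\qquad E(\xi_j^2\mid\mathbf Z)=E(|\xi_j|\mid\mathbf Z)=|\pi_j-p|.$$

*The sum above a fixed level.* Let $A=\{j:Z_j>u_n\}$. The sum $\sum_{j\in A}\xi_j=\sum_{j\le m}\xi_j1_{\{Z_j>u_n\}}$ has independent terms. Its mean is $k(p_n-p)$ and its variance is at most $\eta_nS(u_n)=k\eta_n$. Hence
$$E\,\Big|\sum_{j\in A}\xi_j-k(p_n-p)\Big|\le\sqrt{k\eta_n}.$$

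*Exchanging $A$ and $J$.* One of these sets contains the other, so their symmetric difference $D$ has $|\#A-k|$ elements. The count $\#A$ has mean $k$ and variance at most $k$, so $E\,\#D\le\sqrt k$.

An index $j\in D$ with $Z_j>v_n$ satisfies $|\pi_j-p|\le\eta_n$. The other indices of $D$ belong to $J$. There are at most $k$ of them, and they exist only if $N=\#\{j:Z_j>v_n\}$ is less than $k$. Since $N$ has mean $2k$ and variance at most $2k$, Chebyshev's inequality gives $P(N<k)\le2/k$. As $D$ is determined by $\mathbf Z$,
$$E\,\Big|\sum_{j\in J}\xi_j-\sum_{j\in A}\xi_j\Big|\le E\sum_{j\in D}|\pi_j-p|\le\eta_n\sqrt k+k\cdot\frac2k .$$
Adding the two bounds and using $\eta_n\le1$ proves (A.1). $\square$

**Proof of Theorem 4.1.** For a homogeneous window, $1-H(v_n|x)=2k/m\to0$, so $v_n\to\infty$ and C0 holds. Also $\kappa_n=0$ by (2.1). It therefore suffices to prove (ii).

We first show that C4 and C5 imply
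$$\sqrt k\,(p_n^\circ-p)\to\epsilon\qquad\text{and}\qquad\lim_{z\to\infty}\pi(z|x)=p. \tag{A.2}$$
Write $\omega=\omega_n(1)$, so that $\sqrt k\,\omega\to0$. For $i\le k$, the function $g$ differs from $g(i/m)$ by at most $\omega$ on $((i-1)/m,\,i/m]$. Thus $|p_n^\circ-k^{-1}\sum_{i\le k}g(i/m)|\le\omega$, and C4 gives the first limit.

Any two points of $(0,k/m]$ are joined by $\lceil\sqrt k\,\rceil$ equal steps of length at most $\sqrt k/m$. Since $p_n^\circ$ is the mean of $g$ on this interval,
$$\sup_{0<s\le k/m}|g(s)-p|\le\lceil\sqrt k\,\rceil\,\omega+|p_n^\circ-p|\to0 .$$
The function $g$ does not depend on $n$, so $g(s)\to p$ as $s\downarrow0$. This gives the second limit, because $\pi(z|x)$ equals either $g(1-H(z|x))$ or $p$.

By C0 and (A.2), $\eta_n\to0$ and $\sqrt k(p_n-p)=\epsilon+\kappa_n+o(1)$. Dividing (A.1) by $\sqrt k$ therefore gives
$$\sqrt k\,(\hat p-p)=W_n+\epsilon+\kappa_n+o_P(1),\qquad W_n=\frac{B-kp}{\sqrt k}. \tag{A.3}$$
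Here $W_n$ is independent of $\hat\gamma$, and it converges in distribution to $\mathcal N(0,p(1-p))$ by the de Moivre–Laplace theorem. Since $|p_n-p|\le\eta_n$, (A.1) also shows that $\hat p\to p$ in probability.

Put $R_n=\hat p\sqrt k(\hat\gamma^{(c)}-\gamma_1)$. On the event $\hat p>0$, whose probability tends to one, the identity $\gamma=p\gamma_1$ gives
$$R_n=\sqrt k(\hat\gamma-\gamma)-\gamma_1\sqrt k(\hat p-p).$$
By (4.1), (A.3) and independence,
$$R_n+\gamma_1\kappa_n\xrightarrow{\mathcal D}\mathcal N\big(a-\gamma_1\epsilon,\ \sigma^2+\gamma_1^2p(1-p)\big). \tag{A.4}$$

If $\kappa_n\to\kappa$, Slutsky's lemma yields (4.2) with $\epsilon+\kappa$ in place of $\epsilon$. Conversely, suppose that (4.2) holds. Then $R_n$ and $R_n+\gamma_1\kappa_n$ both converge to the nondegenerate normal law in (A.4). Their medians have the same limit, so $\kappa_n\to0$. $\square$

**Proof of Corollary 4.2.** Let $s_n=1-H(u_n|x)$. Averaging over the window and using (2.1), we get
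$$\Big|s_n-\frac km\Big|\le2r_n,\qquad\Big|\frac km\,p_n-\int_0^{s_n}g(s)\,ds\Big|\le r_n.$$
Since $0\le g\le1$, it follows that $(k/m)|p_n-p_n^\circ|\le3r_n$. Hence $|\kappa_n|\le3mr_n/\sqrt k\to0$, and Theorem 4.1(ii) applies. $\square$

## References

[1] G. Ausset, S. Clémençon, and F. Portier. Nearest neighbour based estimates of gradients: sharp nonasymptotic bounds and applications. arXiv:2006.15043, 2020.

[2] M. Bladt and T. Henningsen. Censored heteroscedastic extremes. arXiv:2608.09736, 2026.

[3] B. Brahimi, D. Meraghni, and A. Necir. Gaussian approximation to the extreme value index estimator of a heavy-tailed distribution under random censoring. arXiv:1302.1666.

[4] J. H. J. Einmahl, A. Fils-Villetard, and A. Guillou. Statistics of extremes under random censoring. *Bernoulli*, 14(1):207–227, 2008.

[5] J. H. J. Einmahl and Y. He. Extreme value inference for heterogeneous power law data. *Ann. Statist.*, 51(3):1331–1356, 2023.

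[6] L. Gardes and S. Girard. A moving window approach for nonparametric estimation of the conditional tail index. *J. Multivariate Anal.*, 99(10):2368–2388, 2008.

[7] P. Ndao, A. Diop, and J.-F. Dupuy. Nonparametric estimation of the conditional tail index and extreme quantiles under random censoring. *Comput. Statist. Data Anal.*, 79:63–79, 2014. Version cited: hal-00802804, 20 March 2013.

[8] G. Stupfler. Estimating the conditional extreme-value index under random right-censoring. *J. Multivariate Anal.*, 144:1–24, 2016.
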